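# Counting Measurement Models, and Testable Models with No Identifiable Form

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms that learn measurement models search a restricted class, on the grounds that the full space is too large. We determine how large it is, counting two linear models as the same when they entail the same equality constraints on the covariances of the indicators. With $n$ indicators and causal chains of at most $h$ latent variables, there are $2^{\Theta(hn^2\log n)}$ models, for every $h\le n^{1/15}$. Each can be drawn with $O(hn^2)$ edges, and some need $\Omega(hn^2)$, although there are only $O(n^2)$ covariances. It follows that overparameterization cannot always be repaired. We construct models of constant depth that entail one testable constraint, yet for almost all parameter values every identifiable path diagram that fits their covariance matrix entails no constraint at all.

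## 1. INTRODUCTION

A researcher who studies a trait such as anxiety sees only the answers to survey items. To reason about the trait she needs a measurement model, which says how these indicators depend on latent variables. BuildPureClusters [15] and the FindOneFactorClusters (FOFC) algorithm of Kummerfeld and Ramsey [12] learn such models from vanishing tetrad constraints, but they look only for pure ones. Kummerfeld and Ramsey motivate this restriction by comparing the space of all measurement models with the space of directed graphs. Their first footnote points out that the former contains the latter, since latent parents can be attached to any sets of indicators.

How much larger is the former? There are infinitely many drawings, but many of them make the same predictions. For a constraint-based search, the relevant number counts the different sets of constraints that a model can entail.

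Parameter counting suggests an answer. There are about $n^2/2$ covariances, so a diagram with more edges than that has redundant parameters. In factor analysis the redundancy is removed by setting some loadings to zero [2]. If every diagram could be redrawn without redundancy, then $O(n^2)$ edges would always suffice, and there would be $2^{O(n^2\log n)}$ models.

Earlier work does not decide whether this is possible. Equivalence classes have been enumerated for small directed acyclic graphs [8] and small mixed graphs [17], and characterized for non-Gaussian models with latents [6]. Equivalence by constraints is the target of score-based search over restricted latent structures [13], and there are graphical criteria for identifying a given diagram [4]. For generic parameters of a bow-free mixed graph, the sparsest acyclic mixed graphs that fit are equivalent to the true one [3]. Khorasani et al. [11] observe that with explicit latents, the size of a graph need not track its dimension. The nearest lower bounds we know concern graphs that preserve minimum cuts, which correspond to rank constraints, and those bounds are quadratic [9].

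In this paper we show that the parameter-counting answer is wrong. The logarithm of the number of models grows in proportion to the length of the latent causal chains that are allowed. The class in the footnote of [12] has $2^{\Theta(n^2\log n)}$ members, compared with $2^{\Theta(n^2)}$ directed graphs. With unrestricted latent structure there are at least $2^{\Omega(n^{31/15}\log n)}$. The same construction gives testable models that no identifiable diagram can express, even with feedback, correlated errors and any number of latents.

### 1.1 Structural Equation Models

A *diagram* $G$ is a finite directed graph on $n$ labeled indicators and any number of latents. Each variable is a linear function of its parents plus an error. The free parameters are a coefficient $\lambda_e$ for each edge and an error variance $\omega_v>0$ for each vertex. Cycles are allowed, with coefficients for which the equations have a unique solution. Correlated errors are also allowed; each is drawn as a bidirected edge and has one free parameter.

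The covariance matrix $\Sigma=(\sigma_{ab})$ of the indicators has $D=n(n+1)/2$ distinct entries, each a rational function of the parameters. Let $\mathcal I(G)$ be the ideal of polynomials in these entries that vanish for all parameter values. Its members are the constraints *entailed* by $G$. A *vanishing quartet* is a set of four indicators whose three tetrad differences $\sigma_{ab}\sigma_{cd}-\sigma_{ac}\sigma_{bd}$ are all entailed [12].

### 1.2 Equivalence, Depth and Identifiability

Two diagrams are *equivalent* if they have the same ideal; this is the algebraic equivalence of [17]. The *dimension* of $G$ is the largest number of algebraically independent entries of $\Sigma$, and its number of *degrees of freedom* is $D-\dim G$. A diagram with zero degrees of freedom entails no nonzero constraint. We call it *saturated*.

A diagram has *depth at most* $h$ if its errors are uncorrelated and every directed walk consisting only of latents has at most $h$ vertices. Depth 1 includes the class in the footnote of [12]. Let $M(n,h)$ be the number of equivalence classes of diagrams of depth at most $h$.

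A diagram is *identifiable* if, once the scale of each latent is fixed, $\Sigma$ generically determines the parameters up to finitely many choices. Fixing the scales removes one parameter per latent, so a diagram with $E$ edges is left with $E+n$ parameters. An identifiable diagram therefore has at most $D-n=\binom n2$ edges.

## 2. TREKS, DIMENSION AND INDUCED MATCHINGS

A *trek* between $a$ and $b$ is a pair of directed paths from a common source to $a$ and to $b$. In an acyclic diagram with uncorrelated errors, $\sigma_{ab}$ is a sum over these treks. Each contributes the error variance of its source times the product of its edge coefficients [16].

We use three standard facts about dimension; see [7] for the second in a statistical setting.

- **(F1)** The relations among a list of rational functions form a prime ideal. If one prime ideal is strictly contained in another, its variety has strictly larger dimension.
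- **(F2)** The transcendence degree of a list of real polynomials is the generic rank of its Jacobian.
- **(F3)** The transcendence degree of a list of monomials is the rank of its matrix of exponents.

We also need two published theorems. A matching in an undirected graph is *induced* if the graph has no other edge between the vertices that it covers.

THEOREM 1 (ALON, MOITRA AND SUDAKOV [1, Theorem 2.6]). *For every $\eta>0$ there is an integer $C$ such that, for all large even $d$, some graph on $N=C^d$ vertices has $(1-o(1))\binom N2$ edges, partitioned into at most $N^{1+\eta}$ induced matchings.*

THEOREM 2 (RÓNYAI, BABAI AND GANAPATHY [14]). *Consider a list of polynomials in $D$ variables whose degrees sum to $\Delta$. As the point of evaluation varies, the set of members that vanish takes at most $\binom{D+\Delta}{D}$ values.*

## 3. CONSTRUCTION

We begin with the idea. Let two latent roots, with indicators $a$ and $a'$, influence indicators $b$ and $b'$ through a single latent mediator. Every coefficient cancels from the ratio $\sigma_{ab}\sigma_{a'b'}/(\sigma_{ab'}\sigma_{a'b})$, so the ratio is 1. This is a vanishing tetrad.

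Now replace the mediator by a *junction*: four latents $H_0,H_1,H'_0,H'_1$ with an edge $H_\alpha\to H'_\beta$ of coefficient $\lambda_{\alpha\beta}$ for each $\alpha,\beta\in\{0,1\}$. Each root feeds one $H_\alpha$, and each of $b,b'$ is fed by one $H'_\beta$. The ratio becomes

$$\gamma=\frac{\lambda_{00}\lambda_{11}}{\lambda_{01}\lambda_{10}}.$$

The edges leading to and from the junction still cancel.

A *wire* will be a long version of this arrangement, which visits many junctions and reveals the product of their values $\gamma$. Its edges are much more numerous than the covariances it uses. Their coefficients all cancel, but the constraint that results records which junctions were visited.

For the rest of this section and the next, $n$ is large and $7\le h\le n^{1/15}$. Put

$$T=\lfloor (h+1)/4\rfloor\ge2,\qquad R=\lceil n^{1/90}\rceil,\qquad J=\lceil 4\sqrt{T^3R}\,\rceil .$$

### 3.1 Wires

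A wire has vertices $(\tau,x)$, with *layer* $\tau\in\{0,\dots,2T\}$ and *position* $x\in\mathbb Z_{2T}^2$. For $\tau<2T$ and each *label* $\alpha\in\{0,1\}$, an edge leads from $(\tau,x)$ to

- $(\tau+1,\,x+\alpha e_1)$ if $\tau$ is even,
- $(\tau+1,\,x+\alpha e_2)$ if $\tau$ is odd.

The vertices in layers $1,\dots,2T-1$ are *sites*. There are $\ell=4T^2(2T-1)$ of them, and $4T^3\le\ell\le8T^3$.

For $v\in\{0,1\}^2$, the *strand* $(x,v)$ is the path from $(0,x)$ that uses label $v_1$ out of even layers and label $v_2$ out of odd layers. It ends at $(2T,x+Tv)$, and its *sign* is $(-1)^{v_1+v_2}$. Exactly one strand with each value of $v$ passes through each vertex. Hence:

- **(W1)** Each edge lies on exactly two strands, of opposite signs.
- **(W2)** At each site and for each $\alpha,\beta$, exactly one strand arrives with label $\alpha$ and leaves with label $\beta$. Its sign is $(-1)^{\alpha+\beta}$.

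The positions fall into $T^2$ cosets of $\{0,T\}^2$. A coset gives four vertices in the first layer and four in the last, and its 16 strands join each of the former to each of the latter. We call these eight vertices a *block*.

### 3.2 Modules

Wires must share junctions without creating a second route between the ends of a strand. We arrange this by the convexity method of Behrend [5], as applied to layered graphs by Hesse [10]. The alternation of coordinates within a wire also comes from Hesse's construction.

Let $\mathbf W=\{(j,k,j^2+k^2):1\le j,k\le J\}$, regarded as a subset of the group

$$\mathbf A=\mathbb Z_{2TJ}\times\mathbb Z_{2TJ}\times\mathbb Z_{4TJ^2}.$$

A *module* has one wire for each $(y,w)\in\mathbf A\times\mathbf W$. It has one junction $(\tau,x,r,y')$ for each site $(\tau,x)$, each $r\in\{1,\dots,R\}$ and each $y'\in\mathbf A$.

Wire $(y,w)$ may *attach* its site $(\tau,x)$ to one of the $R$ junctions $(\tau,x,r,\,y+\tau w)$. The site is then removed. Its incoming edge with label $\alpha$ is redirected to $H_\alpha$, and its outgoing edge with label $\beta$ now leaves from $H'_\beta$. A strand through the site uses the corresponding edge $H_\alpha\to H'_\beta$.

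Since $\ell R\le J^2/2$, we can reserve a different element $w(\tau,x,r)\in\mathbf W$ for each triple $(\tau,x,r)$, using at most half of $\mathbf W$. There are two kinds of wire.

- A *reference wire* $(y,w)$ has $w=w(\tau,x,r)$ for some triple. It attaches only the site $(\tau,x)$, to the junction $(\tau,x,r,y+\tau w)$. Each junction has exactly one reference wire.
- Every other wire is a *data wire*. It attaches all of its sites, and **at each site the value of $r$ may be chosen freely**.

A module has $\rho=T^2|\mathbf A||\mathbf W|=16T^5J^6=O(T^{14}R^3)=O(n^{29/30})$ blocks.

### 3.3 The Diagram

**Step 1: the host.** Apply Theorem 1 with $\eta=1/100$ and the largest available $N\le n/24$, so that $N=\Theta(n)$. Keep a bipartite subgraph with at least half of the edges. Cut what remains of each matching into pieces of exactly $\rho$ edges, and discard the remainders. This loses at most $\rho N^{1.01}=o(N^2)$ edges. At least $N^2/5$ edges remain, partitioned into induced matchings of size $\rho$. The *host* consists of two disjoint copies of this bipartite graph.

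**Step 2: the modules.** For each left vertex of the host, create four latent roots, each with one indicator child. For each right vertex, create four indicators. For each matching, take a new module and assign its blocks bijectively to the edges of the matching. Identify the first-layer vertices of a block with the roots at the left end of its edge, and the last-layer vertices with the indicators at the right end. All other vertices of the module are latent.

Each strand now runs from a root to an indicator. That indicator and the indicator child of the root form the *pair* of the strand. Distinct strands have distinct pairs.

Let $K$ be the total number of data wires. Each wire occupies $T^2$ host edges, and at least half of the wires are data wires, so

$$K\ge N^2/(5T^2).\tag{1}$$

**Step 3: the links.** This step merges the constraints of the separate wires into one. Number the data wires $1,\dots,K$, alternating between the two copies of the host. In each, select a positive strand as its *input* and a negative strand as its *output*. For $i<K$, add a parentless latent $U_i$, called a *link*. Its children are the output pair of wire $i$ and the input pair of wire $i+1$.

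An indicator lies in at most $4N$ strand pairs, so a link shares children with fewer than $16N$ other links. Color the links greedily with $16N$ colors so that links of the same color share no child. For each color add a new indicator, its *anchor*, and make it a fifth child of every link of that color. We have used at most $24N$ indicators; add more to reach $n$.

**Step 4: the other pairs.** Call a pair of indicators *designated* if it is the pair of a strand, or if it consists of the anchor of a link and another child of that link. Give every other pair its own parentless latent common cause.

Let $\mathcal F$ be the family of diagrams obtained by varying the choices of $r$, separately at every site of every data wire, with everything else fixed. Its members are acyclic, their indicators have no children, and their depth is at most $1+2(2T-1)\le h$. By (1),

$$\log|\mathcal F|=K\ell\log R\ \ge\ \tfrac45\,TN^2\log R=\Omega(hn^2\log n).\tag{2}$$

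## 4. CORRECTNESS

We show that each member of $\mathcal F$ has one degree of freedom, and that its one constraint determines all of the choices.

### 4.1 Definitions

Fix $G\in\mathcal F$. For a strand $P$ with root $s$, let $m_P$ be the product of $\omega_s$, the loading of the indicator child of $s$, and the coefficients along $P$. For a wire $i$ of either kind, let

$$z_i=\prod_{P\text{ in wire }i}m_P^{\operatorname{sign}(P)}.$$

Write $\operatorname{ref}(g)$ for the reference wire of junction $g$, and $g\in i$ when wire $i$ is attached to $g$.

### 4.2 Theorems and Proofs

THEOREM 3 (UNIQUENESS OF STRANDS). *Each strand is the only directed path in $G$ between its endpoints.*

PROOF. Let the strand belong to wire $(y,w)$ of the module of a matching $\mathbf M$, and let its block be assigned to the host edge $uu'$. Consider any directed path with the same endpoints.

Roots have no parents and indicators have no children, so the path lies in a single module. The matching of that module covers $u$ and $u'$. Being induced, it contains $uu'$, and so it is $\mathbf M$.

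The path has one wire edge out of each layer $\tau=0,\dots,2T-1$, belonging to some wire $(y_\tau,w_\tau)$. Because $\mathbf M$ is a matching, each endpoint lies in only one wire of the module, so the first and last of these wires are $(y,w)$. The rule for attaching sites gives

$$y_{\tau-1}+\tau w_{\tau-1}=y_\tau+\tau w_\tau\qquad(1\le\tau<2T).\tag{3}$$

Telescoping yields $\sum_\tau(w_\tau-w)=0$ in $\mathbf A$. Each coordinate of this sum is smaller in absolute value than its modulus, so the equation holds in $\mathbb Z^3$. Let $(j_\tau,k_\tau)$ and $(j,k)$ be the first two coordinates of $w_\tau$ and $w$. The three coordinate equations combine to give

$$\sum_\tau\big((j_\tau-j)^2+(k_\tau-k)^2\big)=0.$$

Thus every $w_\tau$ equals $w$, and by (3) every $y_\tau$ equals $y$. The path stays in one wire.

In each coordinate of position, the path takes between $0$ and $T$ steps with label 1. Its endpoints determine this number modulo $2T$, and therefore exactly. The number is $0$ or $T$, which forces every label. □

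THEOREM 4 (RELATIONS AMONG STRANDS). *Every data wire $i$ satisfies*

$$z_i=\prod_{g\in i}z_{\operatorname{ref}(g)}.\tag{4}$$

*If $S$ is the total number of strands, the monomials $m_P$ have transcendence degree $S-K$.*

PROOF. By (W1), the coefficients of wire edges cancel from $z_i$. So do the factors belonging to a root, since the four strands of the wire that start there have signs summing to zero. By (W2), each attached junction $g$ contributes its value $\gamma_g$. Hence $z_i=\prod_{g\in i}\gamma_g$ for every wire. In particular $z_{\operatorname{ref}(g)}=\gamma_g$, which gives (4).

By (F3), it remains to show that the weightings $c$ of the strands with $\prod_Pm_P^{c(P)}=1$ form a space of dimension $K$. Equation (4) supplies $K$ independent ones.

Conversely, any such $c$ sums to zero over the strands through each edge. Within a wire, $\tilde c=c\cdot\operatorname{sign}$ is therefore equal on strands that share an edge. The edges out of layers 0 and 2 give

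$$\tilde c(x,(v_1,0))=\tilde c(x,(v_1,1))=\tilde c(x-e_2,(v_1,1)),$$

and those out of layers 1 and 3 give

$$\tilde c(x,(0,v_2))=\tilde c(x-e_1,(1,v_2))=\tilde c(x-2e_1,(1,v_2)).$$

The first line shows that $\tilde c$ does not depend on $v_2$ or $x_2$, and the second that it does not depend on $v_1$ or $x_1$. So $\tilde c$ has a constant value $c_i$ on wire $i$.

The edge $H_0\to H'_0$ of junction $g$ now gives $\sum_{i:\,g\in i}c_i=0$. This determines $c_{\operatorname{ref}(g)}$ from the values on data wires. The dimension is therefore at most $K$. □

THEOREM 5 (ONE CONSTRAINT RECORDS EVERY CHOICE). *Each member of $\mathcal F$ has exactly one degree of freedom, and no two members are equivalent.*

PROOF. We first compute the designated covariances. Let link $U_i$ have variance $\omega$, anchor $f$, output pair $\{a,b\}$ and input pair $\{a',b'\}$, with loadings $\lambda_f,\lambda_a,\lambda_b,\lambda_{a'},\lambda_{b'}$. By the coloring, $U_i$ is the only common cause of $f$ and $a$. Thus $\sigma_{fa}=\omega\lambda_f\lambda_a$, and likewise for $b,a',b'$. Put

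$$\delta_i=\omega\lambda_a\lambda_b,\qquad \kappa_i=\frac{\sigma_{fa'}\sigma_{fb'}}{\sigma_{fa}\sigma_{fb}},$$

and set $\delta_0=\delta_K=0$ and $\kappa_0=1$.

The link adds $\delta_i$ to $\sigma_{ab}$ and $\kappa_i\delta_i$ to $\sigma_{a'b'}$. It affects no other strand pair, because these two pairs lie in different copies of the host. By Theorem 3, the covariance of the pair of a strand $P$ is $m_P$ plus this contribution, if there is one. So the input and output covariances of data wire $i$ are

$$p_i=m_{\mathrm{in}(i)}+\kappa_{i-1}\delta_{i-1},\qquad q_i=m_{\mathrm{out}(i)}+\delta_i,$$

and every other strand pair has covariance $m_P$.

Equation (4) can be written as $m_{\mathrm{out}(i)}=\mu_i\,m_{\mathrm{in}(i)}$. Here $\mu_i$ is the signed product of the covariances of the remaining strands of wire $i$, divided by the signed products for the reference wires of the junctions $g\in i$. It follows that

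$$\delta_i=q_i-\mu_i\,(p_i-\kappa_{i-1}\delta_{i-1})\qquad(1\le i\le K).\tag{5}$$

Next we find the dimension. By (5), every $\delta_i$, and hence every $m_P$, is a rational function of the designated covariances. These covariances therefore generate the same field as the $m_P$ together with the five monomials $\sigma_{fa},\sigma_{fb},\sigma_{fa'},\sigma_{fb'},\delta_i$ of each link. Those five involve only the parameters of their own link, and they are independent by (F3). By Theorem 4, the field has transcendence degree

$$S-K+5(K-1)=S+4(K-1)-1.$$

This is one less than the number of designated pairs. The covariance of each other pair has a free additive term that appears elsewhere only in variances. Each variance has its own error variance as a free additive term. So $\dim G=D-1$.

Finally, treat the entries of $\Sigma$ as indeterminates, and define Laurent polynomials by

$$d_0=0,\qquad d_i=q_i-\mu_i(p_i-\kappa_{i-1}d_{i-1}).$$

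By (5) and $\delta_K=0$, the diagram entails $d_K=0$ after denominators are cleared. This expresses $q_K$ in terms of the other $D-1$ entries, which must therefore be algebraically independent.

Suppose that $G'\in\mathcal F$ is equivalent to $G$, and let $d'_K$ be its Laurent polynomial. Then $d_K-d'_K$ vanishes on $G$ and does not involve $q_K$, so it is identically zero. No $\mu_j$ or $\kappa_j$ involves any $p_i$ or $q_i$. Hence

$$\frac{\partial d_K}{\partial q_i}=\prod_{j>i}\mu_j\kappa_{j-1}\neq0,\qquad \frac{\partial d_K}{\partial p_i}=-\mu_i\,\frac{\partial d_K}{\partial q_i}.$$

Thus $d_K$ determines every $\mu_i$. The covariances of $\operatorname{ref}(g)$ occur in $\mu_i$ exactly when $g\in i$. So $G$ and $G'$ were built from the same choices. □

## 5. THE SIZE OF THE SPACE

We now prove the upper bound and treat small depths. The two main theorems follow.

After isolated latents are removed, a diagram with at most $E$ edges has at most $n+2E$ vertices. By listing edges, the number of such diagrams, up to the names of the latents, is at most

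$$\big(2(n+2E)^2+1\big)^E\le n^{7E}\qquad\text{for large }n\text{ and }E\le n^3.\tag{6}$$

THEOREM 6 (EDGES AT DEPTH $h$). *Every diagram of depth at most $h$ is equivalent to a subgraph with at most $4hn^2$ edges.*

PROOF. Let $B_{ab}$ be the sum of the coefficient products of the directed paths, of positive length, from indicator $b$ to indicator $a$ whose interior vertices are latent. We allow $a=b$. For a latent $v$, let the vector $b_v$ list the corresponding sums from $v$ to the indicators. Let $\Omega$ be the diagonal matrix of indicator error variances. Eliminating the latents from the equations gives

$$\Sigma=(I-B)^{-1}\Psi(I-B)^{-\top},\qquad \Psi=\Omega+\sum_v\omega_vb_vb_v^\top .$$

List the distinct entries of $B$ and $\Psi$ as polynomials $F_i$ in the parameters $\theta_j$. There are at most $2n^2$ of them, and each of their monomials involves at most $2h$ edges.

Let $d\le 2n^2$ be the generic rank of the Jacobian, and choose a nonzero $d\times d$ minor of the matrix $(\theta_j\,\partial F_i/\partial\theta_j)$. Every monomial in row $i$ of this matrix is a monomial of $F_i$. So a monomial of the minor involves at most $2hd$ edges. Fix one such monomial, keep its edges, and delete all the others.

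The monomial is divisible by each $\theta_j$ that indexes a column of the minor, so those parameters survive. The minor also remains nonzero. Hence the Jacobian for the subgraph has rank $d$. By (F1) and (F2), the entries of $(B,\Psi)$ satisfy the same relations in the subgraph as in $G$.

A polynomial in $\Sigma$ becomes a polynomial in $(B,\Psi)$ when multiplied by a power of $\det(I-B)$. So the two diagrams are equivalent. □

THEOREM 7 (WHAT QUARTETS CAN DISTINGUISH). *The number of different collections of vanishing quartets that diagrams can have is $2^{\Theta(n^2\log n)}$. The lower bound is attained at depth 1, with childless indicators.*

PROOF. At generic parameters, the tetrads that vanish are exactly those entailed. The degrees of all the tetrads sum to less than $n^4$, so Theorem 2 gives the upper bound.

For the lower bound, choose $t=\lfloor n(n-1)/144\rfloor$ quartets in turn, no two sharing a pair. Each choice rules out at most a fraction $72/(n(n-1))$ of all quartets, so at least half are available at every step. The number of resulting collections is at least

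$$\Big(\tfrac12\tbinom n4\Big)^t\Big/\,t!=2^{\Omega(n^2\log n)}.$$

Give each chosen quartet, and each pair that they do not cover, its own parentless latent common cause. Every pair $\{a,b\}$ then has exactly one common cause $L_{ab}$, and $\sigma_{ab}$ is a monomial. The chosen quartets vanish.

Conversely, suppose that $\sigma_{ab}\sigma_{cd}=\sigma_{ac}\sigma_{bd}$ is entailed. Comparing the loadings of $a$ on the two sides gives $L_{ab}=L_{ac}$, and comparing those of $b$ gives $L_{ab}=L_{bd}$. So $\{a,b,c,d\}$ was chosen. □

THEOREM 8 (SIZE OF THE SPACE). *There are absolute constants $c_1,c_2>0$ such that, for all large $n$ and all $1\le h\le n^{1/15}$,*

$$c_1\,hn^2\log n\ \le\ \log M(n,h)\ \le\ c_2\,hn^2\log n .$$

*The lower bound holds already for acyclic diagrams whose indicators have no children.*

PROOF. The upper bound follows from Theorem 6 and (6). The lower bound follows from Theorem 7 when $h\le6$, and from Theorem 5 and (2) when $h\ge7$. □

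Thus the quartets that FOFC tests achieve the right exponent, up to a constant factor, at depth 1. At depth $h$ they carry only an $O(1/h)$ share of the bits needed to specify a model.

THEOREM 9 (TESTABLE MODELS WITH NO IDENTIFIABLE FORM). *There is an absolute constant $c>0$ such that, for all large $n$ and all $7\le h\le n^{1/15}$, some acyclic diagram $G$ of depth at most $h$, with childless indicators and one degree of freedom, has the following properties.*

*(a) Every diagram equivalent to $G$ has more than $chn^2$ edges.*

*(b) For almost all parameter values of $G$, every diagram that can reproduce its covariance matrix and has at most $chn^2$ edges is saturated.*

*The competing diagrams may have any depth, cycles and correlated errors. If $h\ge1/(2c)$, then no identifiable diagram is equivalent to $G$, and (b) applies to every identifiable diagram.*

PROOF. By (6), the diagrams with at most $chn^2$ edges fall into at most $n^{7chn^2}$ equivalence classes. For small enough $c$, this is less than $|\mathcal F|$ by (2). By Theorem 5, some $G\in\mathcal F$ lies in none of these classes. This proves (a).

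For each diagram $G'$ with $\mathcal I(G')\not\subseteq\mathcal I(G)$, fix a polynomial entailed by $G'$ but not by $G$. It vanishes only on a null set of parameters of $G$. There are countably many diagrams, so outside a null set, any $G'$ that reproduces $\Sigma$ satisfies $\mathcal I(G')\subseteq\mathcal I(G)$.

If $G'$ has at most $chn^2$ edges, the inclusion is strict by (a). Then (F1) gives $\dim G'>\dim G=D-1$, so $G'$ is saturated. This proves (b).

Finally, an identifiable diagram has at most $\binom n2$ edges, and $\binom n2<chn^2$ when $h\ge1/(2c)$. □

Taking $h=\lfloor n^{1/15}\rfloor$ gives a single constraint that a path diagram can entail only by using $\Omega(n^{31/15})$ edges.

Theorem 9 also limits search by sparsity. A complete acyclic graph on the indicators reproduces any positive definite matrix with $\binom n2$ edges. For $h\ge1/(2c)$, every sparsest diagram that fits generic covariances from $G$ is therefore saturated, although $G$ is not. So the guarantee of [3] for bow-free graphs has no analogue for general latent structures.

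## 6. FUTURE WORK

Our bounds match only for $h\le n^{1/15}$, and we do not determine the growth of $M(n,h)$ beyond that range. The constants are large, and the diagram in Theorem 9 is obtained by counting. A small explicit example would be valuable. So would the least depth at which identifiable forms can fail to exist; we do not know whether this happens at depth 1. Finally, our lower bounds apply to any finer notion of equivalence, but our upper bound ignores inequality constraints.
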